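\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\B}{\mathcal B}
\newcommand{\Rate}{\mathcal R}
\newcommand{\mm}{\mathfrak m}

\title{Sampling exponents for periodic wave snapshots in dimension three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $U_tf$ be the state, at a fixed time $t>0$, of a wave on a flat three-dimensional torus with zero initial displacement and initial velocity $f$. Suppose that $f$ lies in the unit ball of $W^{s,p}$, where $1\le p\le2$ and $s>10/p-3$. We determine, up to a factor $n^{o(1)}$, the smallest worst-case error with which $U_tf$ can be recovered from $n$ random point samples. We do this on the cubic torus for $p\ge4/3$, and on almost every flat torus for $p\ge1$. With $N=n^{1/3}$, the error in $L^2$ is
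$$
N^{-(s+1)+\gamma},\qquad \gamma=\frac{2-p}{2(6-p)}.
$$
For $p=1$ the loss is $1/10$ of a derivative, whereas a smoothing filter of the same order loses $3/2$.

For deterministic noise of size between $N^{-(s+1)}$ and $N^{-(s+1)+1/p-1/2}$ we find the exact H\"older exponent of stability, and we show that in this range no other placement of the sensors has a better exponent. The loss $\gamma$ is a global effect. If $t$ is small and $f$ is supported in a ball of radius $t/4$, then exact values of one snapshot at suitable points achieve the same exponent as the best linear measurements.
\end{abstract}

\maketitle

\section{Introduction}

This paper measures how much wave propagation lowers the cost of sampling. The question comes from work of A.~Iosevich, J.~Iosevich, Palsson and Yavicoli \cite{IIPY}, which builds on \cite{IPY}. They consider the periodic problem
$$
u_{tt}=\Delta u,\qquad u(x,0)=0,\qquad u_t(x,0)=f(x)
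$$
in dimension three. For $f\in C^3$ they bound the Fourier ratio $\|\widehat g\|_1/\|\widehat g\|_2$ of the discretization $g$ of the snapshot $U_tf=u(\cdot,t)$, uniformly in the grid. They deduce that $n$ random samples determine the snapshot with error about $n^{-1/2}$, up to logarithms, and they propose that propagation is a preconditioner for sampling.

A comparison of upper bounds cannot tell us the size of this effect. In fact, $C^2$ functions of three variables already have absolutely convergent Fourier series, by Bernstein's theorem; see \cite{AHIMP} for discrete forms of the argument. Two questions therefore remain. What is the true recovery rate for a snapshot? And, as asked in \cite[Section 2]{IIPY}, would an artificial smoothing filter serve equally well?

We answer both for sufficiently smooth data in $W^{s,p}$, with $4/3\le p\le2$ on the cubic torus and $1\le p\le2$ on almost every flat torus. For $p<2$, propagation beats a filter of the same order by a power of $n$. The exponent is not an affine function of $1/p$, unlike the classical sampling exponents in this range.

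We recall the closest earlier work. The sampling rates of Sobolev classes themselves are classical \cite{NT}. For Hilbert spaces with square-summable approximation numbers, point values are as good as linear measurements \cite{DKU}, so the new case here is $p<2$; see \cite{KU} for a survey. Burstein, Iosevich and Krause \cite{BIK} have improved the logarithms in the sample count for a given Fourier ratio. Felisi \cite{Fel} proves recovery guarantees for wavelet-sparse initial data from detectors that record whole time series. The principle that propagation can make point samples incoherent with localized sources is familiar in holography \cite{RS}. Recurrences between snapshots at multiples of a fixed time, and the associated small denominators, appear in \cite{John,GKCW}.

\subsection{Where the exponent comes from}

The following heuristic is made rigorous in Section~\ref{sec:proofs}. Put $\theta=1/p-1/2$. A bump of width about $1/N$ fits between $N^3$ sensors. Normalize it in $L^2$ and try to hide it in a snapshot. A source on a sphere of radius $t$ focuses onto the bump. Since the initial displacement is zero, it also produces an outgoing front of radius $2t$, which the sensors detect.

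A second source, of radius $3t$, cancels this front and creates one of radius $4t$. Continuing, and averaging over about $J$ stopping points, we reduce the visible part to $J^{-1/2}$ in $L^2$. The sources now fill a volume $J^3/N$, and their $W^{s,p}$ norm is about $N^{s+1}J^{1/2}(J^3/N)^{\theta}$. Erasing the visible part at the sensors costs a further $N^{s+1}J^{-1/2}$. The two costs agree when $J^{1+3\theta}=N^\theta$, and then $J^{1/2}=N^\gamma$.

The main work is to show that there is no better way to hide. This requires control of the self-intersections of a front that has wrapped around the torus for a time as long as $N^{1/5}$.

\subsection{Outlook: what is not proved}

On the cubic torus with $p<4/3$ we prove the lower bound but not the matching upper bound. For noise smaller than $N^{-(s+1)}$, our lower bound covers random sensors only. We do not treat small $s$, and we do not determine the factors $n^{o(1)}$.

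\subsection{Organization and main results}

Sections 2 and 3 set up the problem. Section 4 states the upper bound (Theorem~\ref{thm:upper}), the lower bound (Theorem~\ref{thm:lower}), and the result for localized sources (Theorem~\ref{thm:local}). Section 5 describes the reconstruction, and Section 6 contains the proofs.

\section{Imaging viewpoint: propagation versus filtering}

Let $\Lambda\subset\R^3$ be a lattice, and give $\T=\R^3/\Lambda$ its normalized Haar measure. Initial data are real-valued. Put
$$
P=\sqrt{-\Delta},\qquad U_t=\frac{\sin(tP)}{P},\qquad
\|f\|_{s,p}=\|(1-\Delta)^{s/2}f\|_p,\qquad \B=\{f:\|f\|_{s,p}\le1\},
$$
and write $W^{s,p}$ for the space with this norm. A \emph{design} is a list $X=(x_1,\dots,x_n)$ of points of $\T$. It is \emph{random} if the points are independent and uniformly distributed. The empirical norm is
$$
\|v\|_X=\Big(\frac1n\sum_{i=1}^n|v(x_i)|^2\Big)^{1/2}.
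$$
We observe $y\in\R^n$ with $\|y-U_tf\|_X\le\eta$. The best possible error in $L^q$ is
$$
e_q(X,\eta)=\inf_{\Phi}\ \sup\big\{\|U_tf-\Phi(y)\|_q:\ f\in\B,\ \|y-U_tf\|_X\le\eta\big\},
$$
where $\Phi$ ranges over all maps from $\R^n$ to $L^q$.

For comparison, replace $U_t$ by the filter $(1-\Delta)^{-1/2}$, which has the same order. The unknown then ranges over the unit ball of $W^{s+1,p}$. The best $L^2$ error from exact samples has order
\begin{equation}\label{eq:filter}
n^{-(s+1)/3+1/p-1/2}
\end{equation}
(see \cite{NT}; the lower bound comes from one bump placed between the sensors). Hence no argument that uses only the decay of the wave multiplier can improve on \eqref{eq:filter}.

\section{Notation}

Throughout, $t>0$ is fixed, $1\le p\le2$, and
$$
N=n^{1/3},\qquad \sigma=s+1,\qquad \theta=\frac1p-\frac12,\qquad
\beta=\frac1{2+6\theta}=\frac p{6-p},\qquad \gamma=\beta\theta.
$$
For $0\le\eta\le N^{\theta-\sigma}$ define
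$$
\eta_*=\max(\eta,N^{-\sigma}),\qquad
J_0=\Big(\frac{N^{\theta-\sigma}}{\eta_*}\Big)^{1/(1+3\theta)},\qquad
\Rate=\eta_*J_0^{1/2}=\eta_*^{1-\beta}N^{-\beta(\sigma-\theta)}.
$$
Note that $1\le J_0\le N^{\theta/(1+3\theta)}\le N^{1/5}$. The phrase ``almost every lattice'' refers to $\Lambda=A\Z^3$ for Lebesgue almost every $A\in GL_3(\R)$. The exceptional set may depend on $t$.

\section{Main theorems}

\subsection{Recovery from random samples}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $t>0$ and $s>10/p-3$. The following holds
\begin{itemize}
\item[(a)] for $\Lambda=\Z^3$ and $4/3\le p\le2$;
\item[(b)] for almost every $\Lambda$ and $1\le p\le2$.
\end{itemize}
Let $\eps>0$, let $n$ be sufficiently large, and let $0\le\eta\le N^{\theta-\sigma}$. With probability at least $1-1/n$, a random design satisfies
$$
e_q(X,\eta)\le n^{\frac12-\frac1q+\eps}\,\Rate\qquad(2\le q\le\infty).
$$
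\end{theorem}

\subsection{Sharpness}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\Lambda$ be any lattice, and let $t>0$, $1\le p\le2$ and $s>2$. Let $\eps>0$ and let $n$ be sufficiently large. Then
$$
e_q(X,\eta)\ge n^{\frac12-\frac1q-\eps}\,\Rate\qquad(2\le q\le\infty)
$$
in each of the following cases:
\begin{itemize}
\item[(i)] for every design, if $N^{-\sigma}\le\eta\le N^{\theta-\sigma}$;
\item[(ii)] for a random design, with probability at least $1-1/n$, if $0\le\eta\le N^{-\sigma}$.
\end{itemize}
\end{theorem}

\begin{corollary}[The sampling exponent]
Under the hypotheses of Theorem~\ref{thm:upper}, a random design satisfies, with probability tending to one,
$$
e_2(X,\eta)=n^{o(1)}\cdot
\begin{cases}
N^{-(s+1)+\frac{2-p}{2(6-p)}},&0\le\eta\le N^{-\sigma},\\[3pt]
\eta^{1-\beta}N^{-\beta(\sigma-\theta)},&N^{-\sigma}\le\eta\le N^{\theta-\sigma}.
\end{cases}
$$
In the second range the same formula holds for the infimum over all designs.
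\end{corollary}

\begin{remark}[Quantitative comparison]
Take $p=1$ and $s>7$ on a generic torus. The $L^2$ errors from exact samples are about $N^{-s+3/2}$ for the initial data, $N^{-s+1/2}$ for the filtered data, and $N^{-s-9/10}$ for the snapshot. Thus propagation is worth $12/5$ derivatives, and smoothing accounts for only one of them. The stability exponent is $1-\beta=4/5$. On the cubic torus with $p=4/3$ and $s>9/2$, the filter loses $3/4$ of a derivative and the wave loses $1/14$.
\end{remark}

\subsection{Localized sources}

The value $U_tf(x)$ depends only on $f$ within distance $t$ of $x$. Even so, the loss $\gamma$ is not local.

\begin{theorem}[Localized sources]\label{thm:local}
Let $1\le p\le2$, and suppose that every nonzero vector of $\Lambda$ has length at least $8t$. Replace $\B$ by the set of its elements supported in the closed ball $B(0,t/4)$. Let $\eps>0$ and let $n$ be sufficiently large.
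\begin{itemize}
\item[(i)] If $s>10/p-3$ and $\eta\le N^{-\sigma}$, then with probability at least $1-1/n$ a random design satisfies
$$
e_2(X,\eta)\le N^{-\sigma+\gamma'+\eps},\qquad \gamma'=\frac{3\theta}{2(\sigma-\theta)}.
$$
Here $\gamma'<\gamma$ when $p<2$.
\item[(ii)] If $s>2$, then some design of at most $n$ points satisfies $e_2(X,0)\le N^{-\sigma+\eps}$. Conversely, any method that recovers $U_tf$ from $n$ linear functionals of $f$ has worst-case $L^2$ error at least $cN^{-\sigma}$, with $c>0$ independent of $n$.
\end{itemize}
\end{theorem}

\section{Reconstruction algorithm}

Given $y$, choose any $f^*\in\B$ with $\|U_tf^*-y\|_X\le\eta$, and return $U_tf^*$. For $p>1$ one can take the solution of the convex problem
$$
\min_g\|g\|_{s,p}\qquad\text{subject to}\qquad\|U_tg-y\|_X\le\eta.
$$
To estimate the error, put
$$
\omega_q(X,\eta)=\sup\{\|U_tf\|_q:\ f\in\B,\ \|U_tf\|_X\le\eta\}.
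$$
The function $(f-f^*)/2$ is admissible in this supremum. On the other hand, if $f$ is admissible, then both $f$ and $-f$ are consistent with $y=0$. This gives the standard inequalities
\begin{equation}\label{eq:modulus}
\omega_q(X,\eta)\le e_q(X,\eta)\le2\omega_q(X,\eta),
\end{equation}
and shows that the reconstruction above has error at most $2\omega_q$. It remains to estimate $\omega_q$.

\section{Proofs}\label{sec:proofs}

Fix a small $\eps>0$ and let $n$ be large. Constants in $\lesssim$ may depend on $\Lambda,t,s,p,\eps$. We write $a\lessapprox b$ if $a\lesssim n^{C\eps}b$ with $C$ independent of $\eps$. A quantity is \emph{negligible} if it is $O(n^{-M})$ for every $M$.

Let $\varphi\ge0$ be smooth and supported in $[1/2,2]$, with $\sum_{k\in\Z}\varphi(2^{-k}\rho)=1$ for $\rho>0$. Let $\widetilde\varphi\in C_c^\infty(1/4,4)$ equal $1$ on $[1/2,2]$. We write
$$
v=U_tf=TF,\qquad F=(1-\Delta)^{s/2}f,\qquad T=U_t(1-\Delta)^{-s/2}.
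$$
For $\lambda\ge1$ put $f_\lambda=P^{-1}\varphi(P/\lambda)f$ and $v_\lambda=\varphi(P/\lambda)v$. Then
\begin{equation}\label{eq:dyadic}
v_\lambda=\sin(tP)f_\lambda,\qquad \|f_\lambda\|_p\lesssim\lambda^{-\sigma}\|f\|_{s,p}.
\end{equation}

Both main theorems use the averages
$$
\mathsf S_J(u)=\frac1J\sum_{J\le j<2J}\sin((2j+1)u),\qquad
\mathsf C_J(u)=\frac1J\sum_{J\le j<2J}\cos(2ju).
$$
By telescoping, there are coefficients $a_i,b_i\in[0,2]$ such that
\begin{align}
\mathsf S_J(u)&=\Big(1+\sum_{i=1}^{2J-1}a_i\cos(2iu)\Big)\sin u,\label{eq:S}\\
1-\mathsf C_J(u)&=\Big(\sum_{i=0}^{2J-2}b_i\sin((2i+1)u)\Big)\sin u.\label{eq:C}
\end{align}

\subsection{Kernels and spherical shells}

For integers $j,J\ge1$ and $0<\delta\le t/4$, put
$$
m_j(x)=m_{j,\delta}(x)=\#\{\ell\in\Lambda:\big||x+\ell|-jt\big|\le\delta\},\qquad
m=\sum_{1\le j\le4J}m_j,\qquad \mm=\sum_{J\le j\le4J}m_j.
$$
The functions $m_1$ and $m_2$ are bounded uniformly in $\delta$.

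\begin{lemma}[Kernel bound]\label{lem:kernel}
Let $\psi\in C_c^\infty(0,\infty)$, $\lambda\ge1$ and $M\ge4$. The convolution kernel of $\psi(P/\lambda)e^{\pm ijtP}$ is bounded by
$$
C_M\,\lambda^2j^{-1}\sum_{\ell\in\Lambda}\Big(1+\lambda\big||x+\ell|-jt\big|\Big)^{-M},
$$
and each derivative costs a factor $\lambda$. If $\lambda,j\le n$ and $\delta=n^\eps/\lambda\le t/4$, the kernel is $O(\lambda^2j^{-1}m_j)$ up to a negligible error.
\end{lemma}

\begin{proof}
With $\tau=jt$ and $r=|x|$, the Euclidean kernel is
$$
\frac1{2\pi^2r}\int_0^\infty\psi(\rho/\lambda)e^{\pm i\tau\rho}\sin(r\rho)\,\rho\,d\rho.
$$
For $r\ge\tau/2$, integration by parts gives the bound $\lambda^2r^{-1}(1+\lambda|r-\tau|)^{-M}$. For $r<\tau/2$, write $\sin(r\rho)/r=\rho\int_0^1\cos(ur\rho)\,du$ and integrate by parts to get $\lambda^3(\lambda\tau)^{-M-1}$. These estimates give the stated majorant on $\R^3$. It is preserved by convolution with an $L^1$-normalized Schwartz function at scale $1/\lambda$, which handles derivatives. Now periodize.
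\end{proof}

For $j=1$ the kernel has $L^{p'}$ norm $O(\lambda^{3/2+\theta})$. Hence
\begin{equation}\label{eq:trivial}
\|v_\lambda\|_\infty\lesssim\lambda^{3/2+\theta-\sigma}\|f\|_{s,p}.
\end{equation}
All our theorems have $s>2$, so in particular $\|v\|_{C^1}\lesssim\|f\|_{s,p}$.

\begin{lemma}[Two shells]\label{lem:two}
For $j\le4J$ and $0<\delta,\delta'\le t/4$,
$$
\int m_j\lesssim j^2\delta,\qquad \int m_j(m-1)\lesssim jJ^4\delta^2,\qquad
\|m_{j,\delta}*m_{1,\delta'}\|_\infty\lesssim j^2\delta\delta'\quad(j\ge2).
$$
Consequently $\int\mm\lesssim J^3\delta$ and $\int\mm(\mm-1)\lesssim J^6\delta^2$.
\end{lemma}

\begin{proof}
The first bound is the volume of a shell. For $x\ne0$, the image of Lebesgue measure under $z\mapsto(a,b)=(|z|,|z-x|)$ has density at most $2\pi ab/|x|$. So two shells with radii $jt,kt$, half-widths $\delta,\delta'$ and centers $0,x$ meet in volume $O(jk\delta\delta'/|x|)$.

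Distinct concentric shells are disjoint. Summing over $k\le4J$ and over centers $x\in\Lambda$ with $0<|x|\lesssim J$ gives the second bound. In the third, only centers $x+\ell$ with $\big||x+\ell|-jt\big|\le3t/2$ contribute. There are $O(j^2)$ of them, and each has $|x+\ell|\ge jt/4$ because $j\ge2$.
\end{proof}

\subsection{Lattice counts}

The next lemma is a simple case of the determinant method \cite{BP}.

\begin{lemma}[The cubic lattice]\label{lem:cubic}
If $\Lambda=\Z^3$ and $J^3\delta$ is sufficiently small, then $\mm\lesssim J^{2+\eps}$ everywhere.
\end{lemma}

\begin{proof}
Fix $x\in[0,1)^3$, the index $j$, and the last coordinate of $\ell$. There are $O(J^2)$ choices of the latter two. The remaining coordinates $(a,b)$ are $O(J)$ and satisfy
$$
(x_1+a)^2+(x_2+b)^2-\rho=O(J\delta)
$$
for a fixed $\rho$. No three solutions are collinear, since the second divided difference of the left side along the line would be both $1$ and $O(J\delta)$.

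For any four solutions, the determinant with rows $(1,a,b,a^2+b^2)$ is an integer of size $O(J^3\delta)$, and so it vanishes. Thus, if there are at least three solutions, all lie on one circle whose equation has integer coefficients of size $J^{O(1)}$. Completing squares, they give distinct representations of one positive integer of size $J^{O(1)}$ as a sum of two squares. There are $O(J^\eps)$ of these.
\end{proof}

\begin{lemma}[Generic lattices]\label{lem:generic}
For almost every $\Lambda$, all small $\delta$ and all $J\le1/\delta$,
$$
\int_{\{\mm\ge4\}}\mm\lesssim\log^3(1/\delta)\,\big(J^{12}\delta^4+J^6\delta^3\big).
$$
\end{lemma}

\begin{proof}
Fix a compact set $\mathcal A\subset GL_3(\R)$. Let
$$
\Sigma=\bigcup_{J\le j\le8J}\{z\in\R^3:\big||z|-jt\big|\le\delta\},\qquad V=|\Sigma|\approx J^3\delta,
$$
and let $\mm'(x)$ be the number of points of $(x+A\Z^3)\cap\Sigma$. We show that
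\begin{equation}\label{eq:mean}
\int_{\mathcal A}\int_{\{\mm'\ge4\}}\mm'\,dx\,dA\lesssim V^4+\delta V^2.
\end{equation}
To deduce the lemma, divide by $(V^4+\delta V^2)\log^3(1/\delta)$ and sum over dyadic $\delta$ and dyadic $J\le2/\delta$. The sum is integrable over $\mathcal A$, hence finite almost everywhere. General $J$ and $\delta$ follow by rounding.

\emph{Step 1: a mean value inequality.} The following is a weak form of the formula of Rogers \cite{Rog}. For $1\le k\le3$ and $H\ge0$ on the space of $3\times k$ matrices,
\begin{equation}\label{eq:rogers}
\int_{\mathcal A}\sum_LH(AL)\,dA\lesssim\int H(Y)\,dY,
\end{equation}
where $L$ runs over integer matrices of rank $k$. To prove it, treat the three rows of $A$ separately. The image of $dA$ under $A\mapsto Y=AL$ then has density
$$
\lesssim\det(L^{\mathsf T}L)^{-3/2}\approx\det(Y^{\mathsf T}Y)^{-3/2},
$$
supported on $\mathcal AL$. For fixed $Y$, the rows of a contributing $L$ lie in the ellipsoid $\{bY:|b|\le C\}\subset\R^k$, of volume $O(\det(Y^{\mathsf T}Y)^{1/2})$, and they span $\R^k$. A centered ellipsoid containing $k$ independent integer points contains at most a constant times its volume of integer points. So $O(\det(Y^{\mathsf T}Y)^{3/2})$ matrices contribute, which proves \eqref{eq:rogers}.

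\emph{Step 2: configurations.} Suppose $\mm'(x)\ge4$. If the points counted by $\mm'(x)$ are collinear, they contain at least $\mm'(x)$ collinear triples. Otherwise they contain at least $\mm'(x)-3$ non-collinear quadruples. It suffices to bound the mean number of these configurations. Unfold the $x$ integral into an integral over the first point $w_0\in\Sigma$. By \eqref{eq:rogers} with $k=3$, affinely independent quadruples contribute $O(V^4)$.

Every other configuration consists of affinely independent points $w_0,\dots,w_k$, with $k=1$ or $2$, and one more point $\sum c_iw_i$, where $\sum c_i=1$. Choosing the simplex of largest volume, we may assume $|c_i|\le1$. At least two of the $c_i$ are nonzero. By Cramer's rule they are rational, with least common denominator $Q\lesssim J^k$.

Write $w_i-w_0=A\ell_i$ and $L=(\ell_1,\dots,\ell_k)$. The condition $\sum_{i\ge1}c_i\ell_i\in\Z^3$ places the rows of $L$ in a sublattice of $\Z^k$ of index $Q$. Hence $L=L'L_0$ with $L'$ integral, where $L_0$ depends only on $c$ and $|\det L_0|=Q$. Applying \eqref{eq:rogers} to $L'$, we see that a given $c$ contributes
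$$
\lesssim Q^{-3}V^{k+1}\,\mathbb P\Big(\sum c_iw_i\in\Sigma\Big),
$$
where the $w_i$ are now independent and uniform on $\Sigma$.

\emph{Step 3: the last point.} Choose $i$ with $|c_i|\ge1/3$, and condition on $|w_i|$ and on $u=\sum_{l\ne i}c_lw_l$. By Archimedes' theorem, $|c_iw_i+u|^2$ is uniform on an interval of length $\approx J|u|$. The set $\{|z|^2:z\in\Sigma\}$ consists of intervals of length $O(J\delta)$ spaced $\gtrsim J$ apart. So the conditional probability is $O(\delta(1+|u|^{-1}))$.

Some $l\ne i$ has $|c_l|\ge1/Q$. The mean of $|z|^{-1}$ over any sphere of radius $r$ is at most $1/r$, so $\mathbb E|u|^{-1}\lesssim Q/J$. There are $O(Q^k)$ vectors $c$ with denominator $Q$. The total contribution is therefore
$$
\lesssim\delta V^{k+1}\sum_{Q\lesssim J^k}Q^{k-3}(1+Q/J).
$$
This is $O(\delta V^2)$ for $k=1$, and $O(J\delta V^3)=O(V^4)$ for $k=2$. This proves \eqref{eq:mean}.
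\end{proof}

\subsection{Interpolation and random quadrature}

Fix an integer $r\ge\sigma+2/\eps$.

\begin{lemma}[Remainder kernel]\label{lem:remainder}
Let $1/n\le h\le n^{-2\eps}$. Let $\mathcal D$ be a linear operator such that each $\mathcal Du(z)$ is a finite combination of values of $u$, and
\begin{equation}\label{eq:local}
|\mathcal Du(z)|\lesssim\min\Big(\sup_{B(z,Ch)}|u|,\ h^r\sup_{B(z,Ch)}|\nabla^ru|\Big).
\end{equation}
Then $\mathcal Dv(z)=\int K(z,y)F(y)\,dy$, where
$$
|K(z,y)|\lesssim h^{\sigma-2}m_{1,n^\eps h}(z-y)+h^\sigma.
$$
\end{lemma}

\begin{proof}
Decompose the kernel of $T$ into dyadic frequencies $\mu\ge1$ and a smooth low-frequency part. The latter contributes $O(h^r)$. Put $M=2/\eps$ and $d_\ell=\big||z-y+\ell|-t\big|$. By Lemma~\ref{lem:kernel} and \eqref{eq:local}, frequency $\mu$ contributes
$$
\lesssim\mu^{2-\sigma}\min\big(1,(\mu h)^{r-M}\big)\sum_\ell(1+d_\ell/h)^{-M}.
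$$
Here we used $(1+\mu d)^{-M}\le(\mu h)^{-M}(1+d/h)^{-M}$ for $\mu h\le1$. The factors in front sum to $O(h^{\sigma-2})$. The terms of the $\ell$ sum with $d_\ell>n^\eps h$ add up to $O(n^{-2})=O(h^2)$.
\end{proof}

Split a random design into three independent parts $X_0,X_1,X_2$, each of size $\approx n/3$. Write $\|v\|_{X'}^2=\|v\|_{X_0}^2+\|v\|_{X_1}^2$.

Let $h^{-1}=\lfloor Nn^{-\eps}\rfloor$, and divide $\T$ into $h^{-3}$ congruent cells similar to a fundamental parallelepiped. Divide each cell into a bounded number of congruent subcells. Take them so small that, for any choice of one point in each subcell, a polynomial of degree less than $r$ is bounded on the cell by twice its maximum at those points. Outside an event of negligible probability, every subcell meets $X_0$, and every cell contains $O(nh^3)$ points of $X_1$.

Choose one point of $X_0$ in each subcell. On each cell, let $Iu$ be the least squares fit to $u$ at these points by a polynomial of degree less than $r$. Then $|Iu|$ is bounded on the cell by a constant times the largest of these sampled values. Consequently $1-I$ satisfies \eqref{eq:local}, and
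\begin{equation}\label{eq:I}
\|Iu\|_2+\|Iu\|_{X_1}\lessapprox\|u\|_{X_0},\qquad \|Iu\|_\infty\lesssim n^{1/2}\|u\|_{X_0}.
\end{equation}
Let $\lambda_0\approx c/h$ be dyadic, with $c$ small. The function $w=v-\sum_{\lambda>\lambda_0}v_\lambda$, where $\lambda$ is dyadic, has frequencies at most $2\lambda_0$. Bernstein's inequality for derivatives gives $\|w-Iw\|_\infty\le\frac12\|w\|_\infty$. Therefore
\begin{equation}\label{eq:low}
\|v\|_\infty\lesssim n^{1/2}\|v\|_{X_0}+\sum_{\lambda>\lambda_0}\|v_\lambda\|_\infty.
\end{equation}

The next lemma says that the samples control integrals of $v$ over fronts of radius $2t,3t,\dots$. The reason is that these fronts meet every shell of radius $t$ in a small set.

\begin{lemma}[Quadrature over later fronts]\label{lem:quad}
Let $p>1$, $\lambda_0<\lambda\le N^2$ and $1\le J\le N$. Let $g$ be the kernel of a fixed operator
$$
\varphi(P/\lambda)\sum_{2\le j\le4J}\big(c_j\cos(jtP)+c_j'\sin(jtP)\big),\qquad |c_j|,|c_j'|\le2.
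$$
Outside an event of negligible probability, every $f\in W^{s,p}$ satisfies
$$
\|g*v\|_\infty\lessapprox\lambda^{3/2}J^{1/2}\big(N^{-\sigma}\|f\|_{s,p}+\|v\|_{X'}\big)+\lambda J^2\|v\|_2.
$$
\end{lemma}

\begin{proof}
Take $\delta=n^\eps/\lambda$. Let $g_1$ be the restriction of $g$ to the set where $\sum_{2\le j\le4J}m_j=1$, and let $g_2=g-g_1$. By Lemma~\ref{lem:kernel} and Cauchy--Schwarz,
$$
|g_1|\lesssim\lambda^2,\qquad
|g_1|^2\lesssim\lambda^4\sum_{j\ge2}j^{-2}m_j,\qquad
|g_2|^2\lesssim\lambda^4(m-1)\sum_{j\ge2}j^{-2}m_j,
$$
where $j\le 4J$ and the last bound holds up to a negligible error. Lemma~\ref{lem:two} gives
\begin{equation}\label{eq:g}
\|g_1\|_2^2\lessapprox\lambda^3J,\qquad
\big\||g_1|^2*m_{1,\delta'}\big\|_\infty\lessapprox\lambda^3J\delta',\qquad
\|g_2\|_2\lessapprox\lambda J^2.
\end{equation}

Since $g*v$ has frequencies at most $2\lambda$, it suffices to bound it on a fixed net of $O(\lambda^3)$ points $x$. Let $K$ be the kernel of Lemma~\ref{lem:remainder} for $\mathcal D=1-I$, and put
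$$
\mathcal E(x,y)=\int g_1(x-z)K(z,y)\,dz-\frac1{|X_1|}\sum_{z\in X_1}g_1(x-z)K(z,y).
$$
Then
\begin{align*}
g*v(x)={}&g_2*v(x)+g_1*Iv(x)\\
&+\frac1{|X_1|}\sum_{z\in X_1}g_1(x-z)(v-Iv)(z)+\int\mathcal E(x,y)F(y)\,dy.
\end{align*}
Bernstein's inequality for independent sums gives $\|g_1(x-\cdot)\|_{X_1}^2\lessapprox\lambda^3J$ outside an event of negligible probability, because $|g_1|^2\lesssim\lambda^4\le n\lambda^3$. The first three terms are now bounded as claimed, by Cauchy--Schwarz, \eqref{eq:I} and \eqref{eq:g}.

For the last term, condition on $X_0$. By \eqref{eq:g} and Lemma~\ref{lem:remainder}, the variables $g_1(x-z)K(z,y)$, $z\in X_1$, have second moment $\lessapprox\lambda^3JN^{3-2\sigma}$ and size $\lessapprox\lambda^2N^{2-\sigma}$. For each $x$ and $y$, Bernstein's inequality gives
$$
|\mathcal E(x,y)|\lessapprox\lambda^{3/2}J^{1/2}N^{-\sigma}+\lambda^2N^{-1-\sigma}\lesssim\lambda^{3/2}J^{1/2}N^{-\sigma},
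$$
except with probability $2\exp(-cn^\eps)$. We always have $|\mathcal E|\le n^{C}$, and $p'<\infty$. By Fubini's theorem and Markov's inequality, the same bound holds for $\|\mathcal E(x,\cdot)\|_{p'}$ at every point of the net, outside an event of negligible probability. H\"older's inequality finishes the proof.
\end{proof}

\subsection{From uniform bounds to mean square bounds}

The next lemma is a version of known results from learning theory; see \cite{Zha} for the covering estimate and \cite{SST} for the conclusion. We include a proof.

\begin{lemma}[Gaining a factor $n^{-1/2}$]\label{lem:L2}
Let $\mathcal Y$ be a real Banach space such that, for some $a>0$ and all $f,g$,
\begin{equation}\label{eq:convex}
\Big\|\frac{f+g}2\Big\|^2+a\Big\|\frac{f-g}2\Big\|^2\le\frac{\|f\|^2+\|g\|^2}2.
\end{equation}
Let $S:\mathcal Y\to C^1(\T)$ be linear, with $\|Sf\|_\infty\le\|f\|$ and $\|\nabla Sf\|_\infty\le n^C\|f\|$. If $Y$ is a random design of size $\approx n$, then with probability $1-O(n^{-10})$,
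$$
\|Sf\|_2\lesssim\|Sf\|_Y+n^{-1/2}(\log n)\|f\|\qquad\text{for all }f\in\mathcal Y.
$$
The constants depend on $\mathcal Y$ and $S$ only through $a$ and $C$.
\end{lemma}

\begin{proof}
Fix a set $Z$ of $n^{O(1)}$ points such that $\|Sg\|_\infty\le\max_Z|Sg|+n^{-1/2}$ whenever $\|g\|\le2$. Let $\|f\|\le1$, and let $\tau\in[n^{-1/2},1]$ be dyadic. For $z\in Z$, let $b(z)$ be a point of $\tau\Z$ nearest to $Sf(z)$.

Start with $f_0=0$. If $|Sf_k(z)-b(z)|>2\tau$ for some $z\in Z$, call this point $z_{k+1}$. Let $f_{k+1}$ be the unique element of least norm satisfying $|Sf_{k+1}(z_i)-b(z_i)|\le\tau$ for $i\le k+1$. Since $f$ satisfies these constraints, $\|f_{k+1}\|\le1$. Also $\|f_{k+1}-f_k\|\ge\tau$, and the midpoint of $f_k$ and $f_{k+1}$ satisfies the first $k$ constraints. So \eqref{eq:convex} gives
$$
\|f_{k+1}\|^2\ge\|f_k\|^2+a\tau^2/2.
$$
The process stops after at most $2/(a\tau^2)$ steps, with $\|Sf_k-Sf\|_\infty\le4\tau$. The final $f_k$ is determined by the list of pairs $(z_i,b(z_i))$. Hence the sets $E=\{|Sf_k|>5\tau\}$ form a deterministic family with at most $\exp(O(\tau^{-2}\log n))$ members.

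Write $|E|_Y$ for the fraction of $Y$ lying in $E$. By Chernoff's inequality, with probability $1-O(n^{-10})$ all these sets, for all $\tau$, satisfy $|E|\le2|E|_Y+O(\tau^{-2}n^{-1}\log n)$. Since $\{|Sf|>9\tau\}\subset E\subset\{|Sf|>\tau\}$, we obtain
$$
\|Sf\|_2^2\lesssim\frac1n+\sum_\tau\tau^2|\{|Sf|>9\tau\}|\lesssim\|Sf\|_Y^2+\frac{\log^2n}n.
$$
The general case follows by homogeneity.
\end{proof}

For $1<p\le2$ the norm of $L^p$ satisfies \eqref{eq:convex} with $a=p-1$ \cite{BCL}. This remains true if a nonnegative quadratic form is added to the squared norm.

\subsection{Interpolation by snapshots}

For exact data, the lower bound requires us to prescribe values of a snapshot despite the zeros of its multiplier.

Let $\lambda=n^\eps N$, so that $\delta=1/N$. Let $J^3\le N$ and $\psi\in C_c^\infty(0,\infty)$. The kernel of $\psi(P/\lambda)\mathsf C_J(tP)$ is $O(\lambda^2J^{-2}\mm)$ up to a negligible error. Lemma~\ref{lem:two} and Parseval's identity give
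\begin{equation}\label{eq:leak}
\sum_\xi\big|\psi(|\xi|/\lambda)\,\mathsf C_J(t|\xi|)\big|^2\lesssim n^\eps\lambda^3/J,
\end{equation}
where $\xi$ runs over the frequencies $2\pi\Lambda^*$.

\begin{lemma}[Measures on a random design]\label{lem:interp}
Let $\lambda=n^\eps N$. With probability $1-O(n^{-10})$, every signed measure $\nu$ on a random design satisfies
$$
\|\nu\|\lesssim n^C\|T\nu\|_2,\qquad
\|\widetilde\varphi(P/\lambda)\nu\|_2\lesssim n^{5\eps}\lambda^\sigma\|T\nu\|_2,
$$
where $\|\nu\|$ is the total variation and $C=C(s)$.
\end{lemma}

\begin{proof}
With probability $1-O(n^{-10})$ the points are $n^{-4}$-separated. Lift $x_i$ to $\R^3$. For a lift $x'$ of another sample point, the part of the sphere $|y-x_i|=t$ on which $\big||y-x'|-t\big|\le\rho$ has area $O(\rho n^4)$. Only $O(n)$ lifts matter. So for $\rho=cn^{-5}$ some point $y$ of the sphere lies in none of these parts.

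Let $f\ge0$ be a standard bump of height one supported in $B(y,\rho)$. By Kirchhoff's formula, $U_tf(x)$ is $t$ times the mean of $f$ over the sphere of radius $t$ about $x$. Thus $U_tf$ vanishes at the other sample points, and $U_tf(x_i)\gtrsim\rho^2$. It follows that $\rho^2|\nu(\{x_i\})|\lesssim\|f\|_{s,2}\|T\nu\|_2$, which proves the first bound.

Let $L=\lceil n^{5\eps}\rceil$, and let $\Pi$ be the projection onto the frequencies with
$$
\lambda/4\le|\xi|\le4\lambda,\qquad |\sin(t|\xi|)|\le1/(10L).
$$
At these frequencies $\mathsf C_L(t|\xi|)\ge1/2$. By \eqref{eq:leak}, their number $D$ is $O(n^{1-\eps})$. The matrix Chernoff inequality \cite[Theorem 1.1]{Tro} shows that the empirical Gram matrix of $D$ characters has norm at most $2$, except with probability $D(e/4)^{n/D}$. So we may assume that $\|u\|_X^2\le2\|u\|_2^2$ on the range of $\Pi$.

Let $\Omega=\bigcup_iB(x_i,c/N)$ with $c$ small. The range of $\Pi$ is translation invariant, so its elements satisfy
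$$
\int_\Omega|u|^2\le n\int_{B(0,c/N)}\|u(\cdot+z)\|_X^2\,dz\le\tfrac14\|u\|_2^2.
$$
Hence $\|\Pi1_\Omega\|_{2\to2}\le1/2$. Outside $\Omega$, the function $g=\widetilde\varphi(P/\lambda)\nu$ is a negligible multiple of $\|\nu\|$. By the first bound, $\|\Pi g\|_2\le\frac12\|g\|_2+\|T\nu\|_2$. Finally, $\|(1-\Pi)g\|_2\lesssim L\lambda^\sigma\|T\nu\|_2$ by comparison of the multipliers. These two estimates give the second bound.
\end{proof}

\subsection{The uniform estimate}

\begin{proposition}\label{prop:uniform}
Assume the hypotheses of Theorem~\ref{thm:upper} with $p>1$, and put $c_0=\frac15-\frac\theta{1+3\theta}>0$. Outside an event of negligible probability depending on $X_0$ and $X_1$, every $f\in W^{s,p}$ satisfies
$$
\|v\|_\infty\lessapprox n^{1/2}\Big(J_0^{1/2}\big(\eta_*\|f\|_{s,p}+\|v\|_{X'}\big)+N^{-c_0}\|v\|_2\Big).
$$
\end{proposition}

\begin{proof}
Put $\mathcal N=\eta_*\|f\|_{s,p}+\|v\|_{X'}$. For dyadic $\lambda>\lambda_0$ define
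$$
J_\lambda=\Big(\frac{\lambda^{\theta-\sigma}}{\eta_*}\Big)^{1/(1+3\theta)}=J_0\Big(\frac N\lambda\Big)^{\alpha},\qquad
\alpha=\frac{\sigma-\theta}{1+3\theta}.
$$
The hypothesis $s>10/p-3$ says exactly that $\alpha>3$. Therefore
\begin{equation}\label{eq:sum}
\sum_{\lambda>\lambda_0}\lambda^{3/2}J_\lambda^{1/2}\lessapprox N^{3/2}J_0^{1/2}.
\end{equation}
If $J_\lambda<1$, then \eqref{eq:trivial} gives $\|v_\lambda\|_\infty\lesssim\lambda^{3/2}J_\lambda^{1/2}\mathcal N$. There are $O(\log n)$ other values of $\lambda$, all at most $N^{16/15}$. By \eqref{eq:low} and \eqref{eq:sum}, it suffices to prove for each of them that
\begin{equation}\label{eq:goal}
\|v_\lambda\|_\infty\lessapprox E_\lambda:=\lambda^{3/2}J_\lambda^{1/2}\mathcal N+N^{3/2-c_0}\|v\|_2.
\end{equation}

Take $J=\lceil J_\lambda\rceil$ and $\delta=n^\eps/\lambda$. Since $J_0\le N^{1/5-c_0}$, $\alpha>3$ and $N\lessapprox\lambda$, we have $J\lessapprox J_0$ and
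\begin{equation}\label{eq:small}
\lambda J^2+J^{10}\lambda^{-1/2}+J^4\lambda^{1/2}\lessapprox N^{3/2-c_0}.
\end{equation}
Let $G$ and $W$ be the kernels of $\widetilde\varphi(P/\lambda)\mathsf S_J(tP)$ and $\widetilde\varphi(P/\lambda)\mathsf C_J(tP)$. Both are $O(\lambda^2J^{-2}\mm)$ up to a negligible error. Identities \eqref{eq:S} and \eqref{eq:C} give
\begin{align}
v_\lambda&=G*f_\lambda-g*v,\label{eq:v}\\
f_\lambda&=W*f_\lambda+b_0\sin(tP)v_\lambda+g'*v,\label{eq:f}
\end{align}
where $g$ and $g'$ are kernels as in Lemma~\ref{lem:quad}. That lemma and \eqref{eq:small} show that
$$
\|g*v\|_\infty+\|g'*v\|_\infty\lessapprox E_\lambda.
$$

It remains to bound $G*f_\lambda$. Suppose that a set $\Omega\subset\T$ satisfies
\begin{equation}\label{eq:moment}
\int_\Omega\mm^{p'}\lessapprox J^3/\lambda.
\end{equation}
Then $G1_\Omega$ and $W1_\Omega$ have $L^{p'}$ norm $\lessapprox\lambda^2J^{-2}(J^3/\lambda)^{1/2-\theta}$. By \eqref{eq:dyadic} and the choice of $J$,
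\begin{equation}\label{eq:main}
\|(G1_\Omega)*f_\lambda\|_\infty+\|(W1_\Omega)*f_\lambda\|_\infty
\lessapprox\lambda^{3/2+\theta-\sigma}J^{-1/2-3\theta}\|f\|_{s,p}\lesssim E_\lambda.
\end{equation}

\emph{Case (a).} Here $p'\le4$ and $\theta\le1/4$, so $J\lessapprox N^{1/7}$ and $J^7\delta\lessapprox1$. Lemmas~\ref{lem:two} and \ref{lem:cubic} give
$$
\int\mm^{p'}\le\int\mm^4\le\int\mm+2\|\mm\|_\infty^2\int\mm(\mm-1)\lessapprox J^3\delta(1+J^7\delta).
$$
So \eqref{eq:moment} holds with $\Omega=\T$, and \eqref{eq:goal} follows from \eqref{eq:v} and \eqref{eq:main}.

\emph{Case (b).} Take $\Omega=\{\mm\le3\}$, which satisfies \eqref{eq:moment} by Lemma~\ref{lem:two}. Lemma~\ref{lem:generic} and \eqref{eq:small} give
$$
\zeta:=\|G1_{\Omega^c}\|_1+\|W1_{\Omega^c}\|_1\lessapprox J^{10}\lambda^{-2}+J^4\lambda^{-1}\lessapprox N^{3/2-c_0}\lambda^{-3/2}.
$$
In particular $\zeta\le1/2$, since $\eps$ is small. We also have $\|\sin(tP)v_\lambda\|_\infty\lesssim\lambda^{3/2}\|v\|_2$. In \eqref{eq:f}, the term $(W1_{\Omega^c})*f_\lambda$ is at most $\frac12\|f_\lambda\|_\infty$ and can be moved to the left. This yields
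$$
\|f_\lambda\|_\infty\lessapprox E_\lambda+\lambda^{3/2}\|v\|_2.
$$
Hence $\|(G1_{\Omega^c})*f_\lambda\|_\infty\le\zeta\|f_\lambda\|_\infty\lessapprox E_\lambda$. Together with \eqref{eq:v} and \eqref{eq:main}, this proves \eqref{eq:goal}.
\end{proof}

\subsection{Sampling theorems}

Since $\eps$ is arbitrary, it suffices to prove the theorems with losses $n^{C\eps}$.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
First let $p>1$. Condition on $X_0$ and $X_1$ for which Proposition~\ref{prop:uniform} holds. Give $W^{s,p}$ the equivalent norm
$$
\|f\|_*^2=J_0\eta_*^2\|f\|_{s,p}^2+J_0\|v\|_{X'}^2+N^{-2c_0}\|v\|_2^2.
$$
It satisfies \eqref{eq:convex} with $a=p-1$. Moreover $\|v\|_\infty\lessapprox n^{1/2}\|f\|_*$ and $\|\nabla v\|_\infty\lesssim N^\sigma\|f\|_*$. Apply Lemma~\ref{lem:L2} to the appropriate multiple of $U_t$, with $Y=X_2$. We get
$$
\|v\|_2\lessapprox\|v\|_{X_2}+\|f\|_*.
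$$
For small $\eps$ the term $N^{-c_0}\|v\|_2$ can be absorbed on the left. Using the proposition once more,
$$
\|v\|_2+n^{-1/2}\|v\|_\infty\lessapprox J_0^{1/2}\big(\eta_*\|f\|_{s,p}+\|v\|_X\big).
$$
H\"older's inequality and \eqref{eq:modulus} give the result.

For $p=1$, use $W^{s,1}\subset W^{s-\eps_1,p_1}$, which holds when $0<3(1-1/p_1)<\eps_1$. For small $\eps_1$ the new parameters satisfy the hypotheses, the permitted range of $\eta$ grows, and $\Rate$ changes by a factor $n^{O(\eps_1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\lambda=n^\eps N$, $\delta=1/N$ and $J=\lceil n^{13\eps}J_0\rceil$, so that $J^3\le N$. Let $\phi$ be the kernel of $\lambda^{-3/2}\varphi(P/\lambda)$. Then $\|\phi\|_2\approx1$ and $\|\phi\|_{q'}\lesssim\lambda^{3/q-3/2}$. Put
$$
u=\sum_{i=0}^{2J-2}b_i\sin((2i+1)tP)\phi,\qquad w=\mathsf C_J(tP)\phi,\qquad f_0=Pu.
$$
By \eqref{eq:C} and \eqref{eq:leak},
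$$
U_tf_0=\phi-w,\qquad \|w\|_2\lesssim n^{-6\eps}J_0^{-1/2}.
$$
Up to negligible errors, $|u|\lesssim\lambda^{1/2}\sum_{j\le4J}m_j/j$, and hence $|u|^2\lesssim\lambda\,m\sum_{j\le4J} j^{-2}m_j$. Lemma~\ref{lem:two} gives $\|u\|_1\lessapprox\lambda^{-1/2}J^2$ and $\|u\|_2\lessapprox J^{1/2}$. Therefore
$$
\|f_0\|_{s,p}\lesssim\lambda^\sigma\|u\|_1^{2\theta}\|u\|_2^{1-2\theta}\lessapprox N^{\sigma-\theta}J_0^{1/2+3\theta}=\Rate^{-1}.
$$

For any design, the points $x$ at distance at least $c/N$ from $X$ have measure at least $1/2$. The mean of $\|w(\cdot-x)\|_X^2$ over $x\in\T$ is $\|w\|_2^2$. So, after translating $\phi$, $w$ and $f_0$, we may assume that $\phi$ is negligible on $X$ and that $\|w\|_X\le2\|w\|_2$.

(i) Now $\|U_tf_0\|_X\lesssim J_0^{-1/2}=\eta/\Rate$. Also $\langle U_tf_0,\phi\rangle\gtrsim1$, and so
$$
\|U_tf_0\|_q\gtrsim\lambda^{3/2-3/q}\ge n^{1/2-1/q}.
$$
The function $n^{-C\eps}\Rate f_0$ is admissible in the definition of $\omega_q(X,\eta)$, which proves (i).

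(ii) Here $\eta_*=N^{-\sigma}$. We have $w=\widetilde\varphi(P/\lambda)w$, and $\phi$ is negligible on $X$. By Lemma~\ref{lem:interp}, every measure $\nu$ on $X$ satisfies
$$
\Big|\int(w-\phi)\,d\nu\Big|\lesssim\big(n^{5\eps}\lambda^\sigma\|w\|_2+1\big)\|T\nu\|_2
\lesssim n^{-\eps}\lambda^\sigma J_0^{-1/2}\|T\nu\|_2.
$$
By the Riesz representation theorem there is $F_1\in L^2$ with $TF_1=w-\phi$ on $X$ and $\|F_1\|_2\lesssim n^{-\eps}\lambda^\sigma J_0^{-1/2}$. Put $f=f_0+(1-\Delta)^{-s/2}F_1$.

Then $U_tf$ vanishes on $X$, and $\|f\|_{s,p}\le\|f_0\|_{s,p}+\|F_1\|_2\lessapprox\Rate^{-1}$. Since $|\langle TF_1,\phi\rangle|\lesssim\lambda^{-\sigma}\|F_1\|_2\lesssim n^{-\eps}$, we still have $\langle U_tf,\phi\rangle\gtrsim1$. We conclude as in (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
For the upper bounds we may assume $p>1$, by the embedding used above. By Kirchhoff's formula, $v$ is supported in $|x|\le5t/4$, and $U_{3t}f$ is supported in $11t/4\le|x|\le13t/4$. Moreover $v+2\cos(2tP)v=U_{3t}f$.

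Let $\lambda>\lambda_0$, and let $g$ be the kernel of $2\varphi(P/\lambda)\cos(2tP)$. Up to negligible multiples of $\|f\|_{s,p}$, the function $v_\lambda$ equals $-g*v$ on $B(0,2t)$ and vanishes elsewhere. Thus, for every $M$,
\begin{equation}\label{eq:huygens}
\|v_\lambda\|_\infty\le\|g*v\|_\infty+O(n^{-M})\|f\|_{s,p}.
\end{equation}

(i) Put $\lambda_1=N^{\sigma/(\sigma-\theta)}\le N^{16/15}$. For $\lambda\le\lambda_1$, use \eqref{eq:huygens} and Lemma~\ref{lem:quad} with $J=1$. For $\lambda>\lambda_1$, use \eqref{eq:trivial}. By \eqref{eq:low},
$$
\|v\|_\infty\lessapprox\lambda_1^{3/2}\big(N^{-\sigma}\|f\|_{s,p}+\|v\|_{X'}\big)+\lambda_1\|v\|_2.
$$
This implies the conclusion of Proposition~\ref{prop:uniform} with $J_0^{1/2}$ replaced by $(\lambda_1/N)^{3/2}=N^{\gamma'}$. The proof of Theorem~\ref{thm:upper} now applies on the closed subspace of localized $f$.

(ii) For dyadic $\lambda_0<\lambda\le n^{1/2}$, let $\mathcal D_\lambda$ be the finite difference operator with symbol
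$$
\Big(\sum_{a=1}^3\big(2-2\cos(\xi_a/4\lambda)\big)\Big)^r.
$$
It satisfies \eqref{eq:local} with $h=1/\lambda$. Let the design consist of $X_0$, $X_2$, and the points needed to evaluate each $\mathcal D_\lambda v$ on $X_1$. It has $O(n\log n)$ points.

Suppose that $v$ vanishes on $X_0$ and that each $\mathcal D_\lambda v$ vanishes on $X_1$. The symbol of $\mathcal D_\lambda$ is bounded below on $\lambda/4\le|\xi|\le4\lambda$. Hence $g*v=g^\flat*\mathcal D_\lambda v$, where $g^\flat$ is the convolution of $g$ with a Schwartz function at scale $1/\lambda$. In particular $|g^\flat|\lesssim\lambda^2m_2$ up to a negligible error.

As in Lemma~\ref{lem:quad}, $g*v(x)=\int\mathcal E(x,y)F(y)\,dy$. Now $\mathcal E$ is the quadrature error on $X_1$ for $g^\flat(x-z)K(z,y)$, and $K$ is the kernel of Lemma~\ref{lem:remainder} for $\mathcal D_\lambda$. By Lemma~\ref{lem:two}, these variables have second moment $\lessapprox\lambda^{6-2\sigma}$ and size $\lesssim\lambda^{4-\sigma}$. The same use of Bernstein's inequality gives
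$$
\|g*v\|_\infty\lessapprox\big(n^{-1/2}\lambda^{3-\sigma}+n^{-1}\lambda^{4-\sigma}\big)\|f\|_{s,p}\lesssim n^{-1/2}\lambda^{3-\sigma}\|f\|_{s,p}.
$$
For $\lambda>n^{1/2}$, the last expression bounds $\|v_\lambda\|_\infty$ directly, by \eqref{eq:trivial}. Since $\sigma>3$, \eqref{eq:low} and \eqref{eq:huygens} yield $\|v\|_\infty\lessapprox N^{3/2-\sigma}\|f\|_{s,p}$. Apply Lemma~\ref{lem:L2} on the closed subspace of such $f$. If $v$ also vanishes on $X_2$, then $\|v\|_2\lessapprox N^{-\sigma}\|f\|_{s,p}$. Replacing $n$ by $cn/\log n$ proves the upper bound.

For the converse, take $n+1$ disjoint translates of a bump of radius $\approx1/N$ inside $B(0,t/4)$. Given $n$ linear functionals, some nonzero combination $f$ of these bumps lies in their common kernel. It satisfies $\|f\|_{s,p}\le\|f\|_{s,2}\lesssim N^s\|f\|_2$ and $\|\nabla f\|_2\lesssim N\|f\|_2$. By Huygens' principle, $\cos(2tP)f$ and $f$ have disjoint supports. Hence
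$$
\tfrac12\|f\|_2^2=\|\sin(tP)f\|_2^2=\|\nabla v\|_2^2\le\|v\|_2\|\Delta v\|_2\le\|v\|_2\|\nabla f\|_2.
$$
So $\|v\|_2\gtrsim N^{-\sigma}\|f\|_{s,p}$, while $f$ and $-f$ give the same measurements.
\end{proof}

\end{document}
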